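\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Rinf}{\RR^{(\infty)}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Neural Network Priors with Bottlenecks are Universal,\\ but Not at Any Fixed Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

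\begin{document}
\maketitle

\begin{abstract}
A Bayesian neural network (BNN) with IID centered Gaussian weights tends to a Gaussian process when all of its hidden layers are wide, and to a deep Gaussian process when some of them, the bottlenecks, stay narrow.
In this paper we answer the converse question of which priors over functions such networks can reach.
Every network prior extends to arbitrarily many input and output coordinates and is invariant under rotations of both.
We prove that, for priors that are continuous in probability, there is no other restriction: each prior with these symmetries is a limit of BNNs that use one fixed nonlinearity and differ only in their depths, widths and variances.
If the extended prior is also translation invariant, then three hidden layers with a single bottleneck are enough; this covers deep Gaussian processes of any depth with isotropic RBF or Mat\'ern kernels.
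In general, however, no bounded number of bottlenecks is enough, whatever the widths and nonlinearities.
The obstruction is visible on three inputs in the plane, and for networks with three outputs every additional bottleneck, and every additional hidden layer, strictly enlarges the set of limiting priors.
\end{abstract}

\section{Introduction}

The default prior for a Bayesian neural network (BNN) makes the weights of each layer independent and identically distributed (IID) centered Gaussians \citep{fortuin}.
Inference depends on this choice only through the distribution that it induces over functions, so it is natural to ask which distributions can be induced.
The universal approximation theorem does not answer this.
It describes the functions obtained by choosing the weights, and hence the support of a prior, whereas the designer of a BNN chooses only the depth, the widths, the nonlinearity and two variances per layer.

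When all hidden layers are sent to infinite width, the prior becomes a Gaussian process (GP), the neural network Gaussian process or NNGP \citep{neal,lee,matthews}.
\citet{agrawal} proved that if some hidden layers are kept at finite width, the limit is a composition of NNGPs, and so a deep Gaussian process (DGP).
They called the narrow layers ``bottlenecks'' and the limit a ``bottleneck NNGP''.
They also considered the converse, that every DGP arises in this way, and gave two counterexamples to it.
This leaves open which DGPs, and more generally which stochastic processes, lie within reach of networks with IID Gaussian weights.

In this paper we determine the closure of these priors among processes that are continuous in probability.
A network can be given extra input and output coordinates without changing its prior on the original ones, and its prior is unchanged by rotating the inputs or the outputs.
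We call a process with these properties \emph{rotatable}.
Our main theorem says that the limits of network priors are exactly the rotatable processes, and that a single nonlinearity produces all of them.
It is a universal approximation theorem for priors rather than functions.

The difficulty is that no weight can be set by hand.
The neurons of a layer are exchangeable, and each layer sees the previous one in a fresh random basis, so there is no obvious place to store the result of a computation.
Our starting point is a second finding of \citet{agrawal}: behind a ReLU bottleneck, information about the input survives to infinite depth, and it does so through the norm of the bottleneck activations.
We use this norm as a memory.
A nearly linear bottleneck can write one random projection of the input into the low-order digits of the norm while leaving the geometry of the inputs almost intact.
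After many such layers the norm holds a complete random sketch of the input, and four more layers convert the sketch into any desired rotatable prior.

This construction uses many bottlenecks, and we then ask whether they are needed.
For stationary priors they are not: one bottleneck followed by two wide layers is enough.
In particular, a DGP with isotropic radial basis function (RBF) kernels, however deep, is a limit of BNNs with three hidden layers.

For general priors they are needed.
We prove that no bounded number of bottlenecks is universal, even with arbitrary widths, arbitrarily many wide layers and a different nonlinearity in each layer.
It follows that depth creates an infinite strict hierarchy of priors that no amount of width can overcome.
This is in contrast with the approximation of functions, and with NNGPs on the sphere, for both of which one hidden layer already does everything.

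\section{Preliminaries}

We first review earlier work on the priors that networks can express and on the role of depth.
We then fix the model and notation in Sec.~\ref{sec-model}.

\subsection{Designing priors over functions}

Most theory for BNN priors starts from an architecture and computes its limit.
Besides the NNGP and bottleneck NNGP limits, there are finite-width corrections \citep{nica}, non-Gaussian wide limits for dependent or heavy-tailed weights \citep{neal,leeayed}, and infinite-depth limits of DGPs with RBF kernels \citep{kozdoba}.
\citet{aitchison} and \citet{pleiss} show that finite layers make the kernel random and that widening removes this flexibility.
These works describe particular non-Gaussian priors and not the set of all possible ones.

In the opposite direction, one starts from a desired prior and looks for a network.
The case of GPs on the sphere is understood.
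By \citet{schoenberg}, a continuous function of $x\cdot x'$ is a kernel on the unit spheres of all dimensions if and only if it has the form
\begin{equation}\label{eq-schoenberg}
\sum_{m\ge0}a_m(x\cdot x')^m,\qquad a_m\ge0,\quad \sum_m a_m<\infty .
\end{equation}
Every such kernel is the NNGP kernel of one hidden layer with a suitable nonlinearity \citep{daniely,simon}.
This is the closest earlier result to our main theorem, and it is confined to Gaussian targets.
Weight priors and nonlinearities have also been fitted numerically to a target GP \citep{tran,sendera}.
For the DGPs of \citet{damianou}, random features give a network approximation one component at a time, with weight distributions taken from the kernels and a depth proportional to that of the DGP \citep{cutajar}.

\subsection{The role of depth}

One hidden layer with a continuous non-polynomial nonlinearity approximates every continuous function on a compact set \citep{leshno}.
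Depth separation theorems therefore compare sizes, showing that a shallow network must be very wide to imitate a deep one \citep{eldan,telgarsky}.
For NNGPs on the sphere, depth yields no kernels beyond Eq.~\eqref{eq-schoenberg}, and for ReLU it essentially does not change the associated function space \citep{bietti}.
The separation in Sec.~\ref{sec-hierarchy} is of a different kind, since it places no bound on the size of the shallower network.

\subsection{Networks as chains of random kernels}\label{sec-model}

As in \citet{matthews} and \citet{agrawal}, a nonlinearity $\phi$ satisfies the \emph{linear envelope condition} if it is continuous and $|\phi(z)|\le C(1+|z|)$ for some $C$.
Given the earlier layers, the preactivations of a BNN layer are IID GPs.
A network can therefore be described by its sequence of random kernels, as in \citet{dkp}.

\begin{definition}[Network]\label{def-network}
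A network from $\RR^M$ to $\RR^L$ with $D\ge0$ hidden layers is specified by widths $H_\mu\in\NN\cup\{\infty\}$, nonlinearities $\phi_\mu$ satisfying the linear envelope condition, and variances $v_b^{(\mu)}\ge0$ and $v_w^{(\mu)}>0$.
Its kernels are
\begin{align}
K^{(1)}(x,x')&=v_b^{(1)}+v_w^{(1)}\,x\cdot x',\label{eq-K1}\\
K^{(\mu+1)}(x,x')&=v_b^{(\mu+1)}+\frac{v_w^{(\mu+1)}}{H_\mu}\sum_{i=1}^{H_\mu}\phi_\mu\big(f_i^{(\mu)}(x)\big)\,\phi_\mu\big(f_i^{(\mu)}(x')\big),\quad \mu=1,\dots,D,\label{eq-Kmu}
\end{align}
where, given the earlier layers, the $f_i^{(\mu)}$ are IID with law $\mathcal{GP}(0,K^{(\mu)})$.
If $H_\mu=\infty$, the average is replaced by its conditional expectation and the layer is called \emph{wide}.
Otherwise it is a \emph{bottleneck}.
The outputs are $f_1^{(D+1)},\dots,f_L^{(D+1)}$, and $K=K^{(D+1)}$ is the \emph{output kernel}.
\end{definition}

If all widths are finite, this is exactly the BNN with independent weights $\calN(0,v_w^{(\mu)}/H_{\mu-1})$ and biases $\calN(0,v_b^{(\mu)})$, where $H_0=1$.
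Every hidden layer of a BNN thus counts as a bottleneck.
The definition also contains the bottleneck NNGPs of \citet{agrawal}, with or without a nonlinearity on the bottlenecks, since $\phi_\mu$ may be the identity.

For a batch of inputs $X=(x_1,\dots,x_T)$ we write $F(X)$ for the values of a process $F$ and $K(X,X)$ for the $T\times T$ kernel matrix.
We say that $F$ is a \emph{limit} of a family of networks if, for every batch $X$, the law of $F(X)$ lies in the weak closure of the laws of their outputs on $X$.
Terms of a sequence are indexed by the suffix $[n]$, and $Z$ denotes a standard normal variable.

\section{The universality theorem}

In this section we characterize the limits of networks, show that stationary limits need only one bottleneck, and apply both results to DGPs.

\subsection{Statement of main theorem}

Let $\Rinf$ be the space of finitely supported real sequences, which contains each $\RR^M$.
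A \emph{rotation} is an orthogonal map that acts on finitely many coordinates.
We borrow the following term from the theory of probabilistic symmetries \citep{kallenberg}.

\begin{definition}[Rotatable process]\label{def-rotatable}
A process $F$ from $\RR^M$ to $\RR^L$ is \emph{rotatable} if there is a process $\bar F=(\bar F_i(x))_{i\in\NN,\,x\in\Rinf}$ such that
\begin{enumerate}[label=(\alph*),nosep]
\item the restriction of $(\bar F_1,\dots,\bar F_L)$ to $\RR^M$ has the law of $F$, and
\item $x\mapsto V\bar F(Ux)$ has the law of $\bar F$ for all rotations $U$ and $V$.
\end{enumerate}
It is \emph{stationary rotatable} if $\bar F$ can also be chosen invariant under translations of $\Rinf$.
\end{definition}

Let $\calA$ be the space of Borel functions $\phi$ for which $\|\phi\|_\sigma^2=\E[\phi(\sigma Z)^2]$ is finite for all $\sigma>0$, with the topology given by these norms.

\begin{definition}[Rich nonlinearity]
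A nonlinearity $\phi$ is \emph{rich} if it satisfies the linear envelope condition and its rescalings $z\mapsto a\phi(bz)$, for $a,b>0$, are dense in $\calA$.
\end{definition}

There are smooth bounded rich nonlinearities, and almost every path of a two-sided Brownian motion is rich (Lemma~\ref{lem-rich}).

\begin{theorem}[Universality theorem]\label{thm-main}
Let $M\ge2$ and $L\ge1$, and let $\phi$ be a rich nonlinearity.
For a process $F$ from $\RR^M$ to $\RR^L$ that is continuous in probability, the following are equivalent.
\begin{enumerate}[label=(\alph*),nosep]
\item $F$ is a limit of networks, with arbitrary depths, widths, variances and nonlinearities.
\item $F$ is rotatable.
\item There is a sequence of finite-width BNNs $F[n]$, with nonlinearity $\phi$ in every hidden layer, such that $F[n](X)\to F(X)$ in distribution for every batch $X$ in $\RR^M$.
\end{enumerate}
\end{theorem}

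The proof is in Appendix~\ref{app-main}, which begins with an outline.
General facts about random kernels are collected in Appendix~\ref{app-kernels}.

\begin{remark}[Invariance in dimension $M$ is not enough]
The GP on $\RR^2$ with the Bessel kernel $J_0(|x-x'|)$ is invariant under all rigid motions, but it is not a limit of networks.
An extension $\bar F$ would have the same covariance function on $\Rinf$.
If $J_0(r)<0$, the sum of $\bar F_1$ over a regular simplex with edge length $r$ and enough vertices would then have negative variance.
\end{remark}

\begin{remark}[Some condition on the nonlinearity is needed]
For ReLU and tanh, $|\phi(tz)|$ is nondecreasing in $t\ge0$.
By Eq.~\eqref{eq-Kmu}, $|F_1(x)|$ is then stochastically nondecreasing in $|x|$ for every network and every limit.
The rotatable process $Ze^{-|x|^2}$ is therefore out of reach of these two nonlinearities.
\end{remark}

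\begin{remark}[Bayesian inference]
With Gaussian observation noise of fixed positive variance, the likelihood is a bounded, positive and continuous function of $F(X)$.
Statement (c) thus implies that, on every dataset, the marginal likelihoods and the finite-dimensional posteriors of the BNNs converge to those of $F$.
\end{remark}

\subsection{Stationary priors need only one bottleneck}

The depth of the networks in Thm.~\ref{thm-main} grows with $n$.
Under translation invariance it can be held fixed.

\begin{theorem}[Single-bottleneck universality]\label{thm-stationary}
Let $M\ge2$, let $\phi$ be rich, and let $F$ be stationary rotatable and continuous in probability.
Then there are networks $F[n]$ with nonlinearity $\phi$ and three hidden layers, of widths $(H[n],\infty,\infty)$, such that $F[n](X)\to F(X)$ in distribution for every batch $X$.
The same holds with three hidden layers of finite width.
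\end{theorem}

One bottleneck is the least possible, since limits of networks without bottlenecks are Gaussian.
The proof is in Appendix~\ref{app-stationary}.
It uses very large biases in the first layer, which put the neurons in an order that does not depend on the input, so that they can be told apart by rank.
The price is an unknown translation of the input, which a stationary prior does not notice.

\subsection{Deep Gaussian processes as network limits}

We can now give a converse to the bottleneck NNGP theorem.

\begin{corollary}[Converse for DGPs]\label{cor-dgp}
Let $M\ge2$, and let $F=G^{(J)}\circ\dots\circ G^{(1)}$ be a composition of independent vector-valued GPs with continuous means and kernels.
Suppose that $G^{(J)}$ has IID centered coordinates.
Suppose also that $G^{(1)}$ has independent centered coordinates, whose kernels are functions of $(|x|,|x'|,x\cdot x')$ and are positive semidefinite in every dimension.
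Then $F$ is a limit of BNNs.
If the kernels of $G^{(1)}$ depend only on $|x-x'|$, then $F$ is a limit of single-bottleneck NNGPs with three hidden layers.
\end{corollary}

\begin{proof}
Extending $G^{(1)}$ to $\Rinf$ and giving $G^{(J)}$ countably many IID coordinates produces the process $\bar F$.
Continuity in probability passes through each component, by conditioning on the previous ones.
Now apply Thms.~\ref{thm-main} and~\ref{thm-stationary}.
\end{proof}

No symmetry is required of the kernels after the first.
The second statement covers RBF, Mat\'ern and rational quadratic first kernels.
Mixtures of rotatable processes are rotatable, so hyperpriors on length scales, on amplitudes and even on the depth of the DGP can also be absorbed into a network that has no hyperprior.

The two counterexamples of \citet[Sec.~3.1]{agrawal} turn out to differ in nature.
The NNGP of a rectified polynomial unit is rotatable, so it is a limit of networks that do satisfy the linear envelope condition.
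The GP with an anisotropic linear kernel is not rotatable and remains out of reach.

\section{Every bottleneck layer adds new priors}\label{sec-hierarchy}

Theorem~\ref{thm-stationary} suggests that some fixed depth might suffice for all rotatable priors.
In this section we show that none does.

\subsection{A strict hierarchy}

Consider the three unit vectors
\[
X_0=\Big((1,0),\ (-1,0),\ \big(\tfrac12,\tfrac{\sqrt3}{2}\big)\Big),
\]
regarded as inputs in $\RR^M$ for any $M\ge2$.
In the next theorem the approximating networks have arbitrary widths, variances and nonlinearities.

\begin{theorem}[Bottleneck hierarchy]\label{thm-hierarchy}
Let $B\ge0$ and $D\ge0$ be integers.
\begin{enumerate}[label=(\alph*)]
\item Let $k=8^{2^B}$, and let $W$ be a $k\times M$ standard normal matrix independent of $Z$.
There is a smooth function $\psi:\RR^k\to[1,2]$ such that the law on $X_0$ of the process
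\begin{equation}\label{eq-target}
F(x)=Z\,\psi(Wx)
\end{equation}
is not a weak limit of output laws of networks with at most $B$ bottlenecks, however many wide layers they have.
\item If $L\ge3$, there is a network with $B+1$ bottlenecks whose output law on $X_0$ is not a weak limit of output laws of networks with at most $B$ bottlenecks.
\item If $L\ge3$, there is a finite-width BNN with $D+1$ hidden layers whose output law on $X_0$ is not a weak limit of output laws of networks with at most $D$ hidden layers.
\end{enumerate}
\end{theorem}

The process in Eq.~\eqref{eq-target} is a DGP with only two components, the first linear and the second of rank one.
It is a limit of BNNs by Cor.~\ref{cor-dgp}.
Thus the depth of a DGP says little about the depth of a network that imitates it: arbitrarily deep stationary DGPs need three hidden layers, while two-component DGPs can need arbitrarily many.

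\subsection{The obstruction}

We describe the idea here and give the proof in Appendix~\ref{app-hierarchy}.
Take $\psi$ to be injective, at first without asking for smoothness.
To imitate Eq.~\eqref{eq-target}, the single number $K(x,x)$ must encode $k$ independent linear forms in $x$.
A wide layer only applies a fixed function to $K(x,x)$.
A bottleneck adds new information, but only through a symmetric function of its neurons.

Among the Hermite polynomials of a given degree, the symmetric ones form a space whose dimension is bounded independently of the width.
Low degrees can therefore multiply the number of encoded polynomials only by a bounded factor.
High degrees are plentiful, and they are what the proof of Thm.~\ref{thm-stationary} exploits.
We show, however, that a component of high degree can be close to a polynomial in $x$ only if the new randomness in it is, up to a sign, the same for all inputs.
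Squaring removes the sign and doubles the degree.
Induction over the bottlenecks then bounds the number of linear forms by $8^{2^B-1}$.

\section{Conclusion}

Theorem~\ref{thm-main} identifies what is assumed by placing IID centered Gaussian priors on a fully connected network, before the architecture is chosen: rotational symmetry of the inputs and outputs in every dimension, and nothing else.
Wide layers alone give Gaussian processes, and bottlenecks supply all the remaining priors.
One bottleneck is enough for the stationary ones, while in general each bottleneck contributes priors that no choice of widths or nonlinearities can replace.

Several questions remain.
Our positive results are existence statements; the widths grow very quickly and rich nonlinearities are unlike those used in practice.
It would be useful to have rates, and to describe the smaller closure generated by ReLU alone.
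For targets of the form of Eq.~\eqref{eq-target}, our construction spends one bottleneck on each of the $k$ linear forms, while our lower bound is of order $\log\log k$.
Finally, we do not know whether two hidden layers suffice in Thm.~\ref{thm-stationary}.

\appendix

\section{Convergence of random kernels}\label{app-kernels}

For random matrices $A$ and $A'$, let $d(A,A')$ be the supremum of $|\E h(A)-\E h(A')|$ over functions $h$ with values in $[0,1]$ that are $1$-Lipschitz in the maximum-entry norm.
This metrizes convergence in distribution and is convex under mixtures.
A \emph{$T$-batch} is a batch of $T$ points of $\Rinf$ with norms at most $T$.
For random kernels on $\Rinf$, put
\[
\Delta_T(K,K')=\sup_{T\text{-batches }X}d\big(K(X,X),K'(X,X)\big).
\]
Equations~\eqref{eq-K1}--\eqref{eq-Kmu} define each network on all of $\Rinf$, and the law of $K(X,X)$ depends on $X$ only through its Gram matrix.

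Comparing densities gives
\begin{equation}\label{eq-norms}
\|\phi\|_\sigma^2\le(\tau/\sigma)\|\phi\|_\tau^2\qquad\text{for }\sigma\le\tau .
\end{equation}
Hence $\calA$, modulo null functions, is a separable Fr\'echet space in which $C_c^\infty(\RR\setminus\{0\})$ is dense.

\begin{lemma}[Continuity of a layer]\label{lem-layer}
Fix the two variances in Eq.~\eqref{eq-Kmu}.
Let $A[n]\to A$ in distribution, where these are random positive semidefinite $T\times T$ matrices, and let $H[n]\to H$ in $\NN\cup\{\infty\}$.
Suppose that either
\begin{enumerate}[label=(\alph*),nosep]
\item $\phi[n]=\phi$ satisfies the linear envelope condition, or
\item $\phi[n]\to\phi$ in $\calA$ and the diagonal of $A$ is almost surely positive.
\end{enumerate}
Then the matrix produced by Eq.~\eqref{eq-Kmu} from $(A[n],\phi[n],H[n])$ converges in distribution to the one produced from $(A,\phi,H)$.
\end{lemma}

\begin{proof}
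By the Skorokhod representation and conditioning, we may take $A[n]$ and $A$ deterministic.
Couple the neurons as $f[n]=A[n]^{1/2}\gamma$ and $f=A^{1/2}\gamma$, with $\gamma$ standard normal.
We claim that $\phi[n](f[n])\to\phi(f)$ in $L^2$.
In case (a) this follows from dominated convergence.
In case (b) the variances eventually lie in a compact subset of $(0,\infty)$.
By Eq.~\eqref{eq-norms} we may then replace both $\phi[n]$ and $\phi$ by one continuous compactly supported function, at an arbitrarily small cost in $L^2$, and use case (a).

The summands in Eq.~\eqref{eq-Kmu} therefore converge in $L^1$.
So replacing $(A[n],\phi[n])$ by $(A,\phi)$ changes the result by $o(1)$ in $L^1$, uniformly in the width.
The law of large numbers handles the case $H=\infty$.
\end{proof}

A \emph{generalized network} is defined as in Def.~\ref{def-network}, except that the nonlinearities are arbitrary elements of $\calA$, and the kernels $K^{(1)},\dots,K^{(D)}$ are required to be positive on the diagonal.

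\begin{lemma}[Reduction to one nonlinearity]\label{lem-reduce}
Let $\phi$ be rich and let $K$ be the output kernel of a generalized network.
For all $T$ and $\eps>0$ there is a network with the same widths, and with nonlinearity $\phi$ in every hidden layer, whose output kernel $K'$ satisfies $\Delta_T(K,K')\le\eps$.
The same holds with each infinite width replaced by a suitable finite one.
\end{lemma}

\begin{proof}
Choose rescalings $\phi_\mu[n]$ of $\phi$ that converge to $\phi_\mu$ in $\calA$, and widths $H_\mu[n]\to H_\mu$.
Let $K[n]$ be the resulting output kernels.
Suppose $X[n]$ are $T$-batches whose Gram matrices converge to that of $X$.
Applying Lemma~\ref{lem-layer}(b) layer by layer shows that both $K[n](X[n],X[n])$ and $K(X[n],X[n])$ converge in distribution to $K(X,X)$.
The Gram matrices of $T$-batches form a compact set, so $\Delta_T(K[n],K)\to0$.
Finally, using $a\phi(b\,\cdot)$ in layer $\mu$ is the same as using $\phi$ after multiplying $v_b^{(\mu)}$ and $v_w^{(\mu)}$ by $b^2$ and $v_w^{(\mu+1)}$ by $a^2$.
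\end{proof}

The first construction in the next lemma adapts the idea of \citet{maiorov} of packing a dense sequence of functions into one nonlinearity.

\begin{lemma}[Existence of rich nonlinearities]\label{lem-rich}
There is a smooth bounded rich nonlinearity.
Almost every path of a two-sided Brownian motion is rich.
\end{lemma}

\begin{proof}
Let $\psi_j\in C_c^\infty(\RR\setminus\{0\})$ be a sequence every tail of which is dense in $\calA$.
Put $c_j=2^{-j}/(1+\sup|\psi_j|)$ and $\phi(z)=\sum_{j\ge1}c_j\psi_j(z/b_j)$.
If $b_j$ grows fast enough, the sum is locally finite, so $\phi$ is smooth, and $|\phi|\le1$.
The difference $\phi(b_jz)/c_j-\psi_j(z)$ is bounded by $1/c_j$ and vanishes for $\delta_j\le|z|\le1/\delta_j$, where the $\delta_j$ can be made as small as we wish by enlarging the ratios $b_{j+1}/b_j$.
We can therefore make these differences tend to $0$ in $\calA$.

A Brownian path almost surely satisfies the linear envelope condition.
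Wiener measure has full support in $\calA$, because its Cameron--Martin space contains $C_c^\infty(\RR\setminus\{0\})$.
The scaling $\phi\mapsto2^{-1/2}\phi(2\,\cdot)$ preserves Wiener measure and is ergodic.
Almost every orbit therefore visits every set in a countable base of $\calA$.
\end{proof}

\begin{lemma}[Kernel of a rotatable process]\label{lem-kernel}
Let $M\ge2$, and let $F$ be rotatable and continuous in probability.
There is a random kernel $K^*$ on $\Rinf$ such that, for each batch $X$, the vectors $\bar F_i(X)$ are IID $\calN(0,K^*(X,X))$ given $K^*(X,X)$.
The law of $K^*(X,X)$ is a continuous function of the Gram matrix of $X$.
In the stationary case it is also unchanged by translating $X$.
\end{lemma}

\begin{proof}
Freedman's theorem states that an infinite sequence of real random variables whose law is invariant under rotations is a mixture of IID centered normal sequences \citep[Thm.~1.31]{kallenberg}.
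By de Finetti's theorem, the vectors $\bar F_i(X)$ are conditionally IID with some random law.
Freedman's theorem, applied to $(a\cdot\bar F_i(X))_i$ for each rational vector $a$, shows that this law is almost surely centered normal.
Its covariance is given by $K^*(x,x')=\lim_n n^{-1}\sum_{i\le n}\bar F_i(x)\bar F_i(x')$.
This kernel inherits the input symmetries of $\bar F$, and batches with equal Gram matrices differ by a rotation.

Let $x[n]\to x$ in $\Rinf$.
Each pair $(x[n],x)$ can be rotated into $\RR^2$ with $x$ sent to $(|x|,0)$, so $\bar F_1(x[n])-\bar F_1(x)\to0$ in probability.
The conditional variance of this difference then tends to $0$ in probability.
By the Cauchy--Schwarz inequality, $K^*$ is jointly continuous in probability.
Realizing a Gram matrix by the columns of its square root gives the claimed continuity.
\end{proof}

\section{The universality theorem}\label{app-main}

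The construction has two stages.
Lemma~\ref{lem-sketch} builds a network from whose diagonal $K(x,x)$ one can read a vector $y\in\RR^k$, in such a way that inner products between inputs are nearly preserved.
The vector is a random projection in the sense of \citet{jl}.
Each layer encodes a multiset in a sum, a device familiar from \citet{zaheer}.
Lemma~\ref{lem-table} then appends layers that evaluate any random kernel at the values $K(x,x)$, using the scale separation of Lemma~\ref{lem-scales}.
A rotatable kernel evaluated at the vectors $y$ has nearly the same law as at the original inputs, which completes the argument.

\begin{lemma}[Writing a sketch into the norm]\label{lem-sketch}
For all $R,\delta>0$ there are an integer $k$, a generalized network whose output kernel takes its diagonal values in a finite set $S\subset(0,\infty)$, and a map $y:S\to\RR^k$, such that
\[
\Pr\big(\,|y(K(x,x))\cdot y(K(x',x'))-x\cdot x'|\ge\delta\,\big)\le\delta\qquad\text{whenever }|x|,|x'|\le R .
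\]
\end{lemma}

\begin{proof}
Fix $k>2R^4/\delta^3$.
For an integer $m\ge1$ define the odd step function
\[
\zeta(z)=\operatorname{sign}(z)\min(\lfloor m|z|\rfloor,m^2)/m .
\]
Choose numbers $a_j$, for $|j|\le m^2$, with $|a_j-j/m|\le1/m$ and with squares that are linearly independent over $\QQ$.
Put $\chi(z)=a_{m\zeta(z)}$.
Then
\begin{equation}\label{eq-near-linear}
|\zeta(z)-z|\le\frac{2+z^2}{m},\qquad|\chi(z)-z|\le\frac{2+z^2}{m},\qquad|\chi(z)|\le|z|+1 .
\end{equation}
We use $k$ hidden layers with nonlinearity $\chi$ and finite widths $H_\mu\ge m$.
All weight variances are $1$, the first bias variance is $1/m$, and the other bias variances are $0$.
Write $q_\mu(x)=K^{(\mu)}(x,x)$.

\emph{Decoding.}
Let $n_j$ count the neurons of layer $\mu$ with $\zeta(f_i^{(\mu)}(x))=j/m$.
Then $q_{\mu+1}(x)=H_\mu^{-1}\sum_jn_ja_j^2$.
This number lies in a finite set $S_{\mu+1}\subset(0,\infty)$ and determines all the counts $n_j$.
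In particular it determines $n_0/H_\mu$ and
\[
Y_\mu(x)=H_\mu^{-1/2}\sum_{i}\zeta\big(f_i^{(\mu)}(x)\big).
\]
Given $q_\mu(x)=s$, the count $n_0$ is binomial with success probability $\Pr(\sqrt s\,|Z|<1/m)$, which is injective in $s$.
Take $H_1=m$.
For $\mu=2,\dots,k$ in turn, the set $S_\mu$ is finite and already fixed.
We can therefore choose $H_\mu$ so large that a function of $n_0$, and hence of $q_{\mu+1}(x)$, equals $q_\mu(x)$ with probability at least $1-1/m$, whatever the value $s\in S_\mu$.
Composing these decoders gives a map $y$ on $S=S_{k+1}$ such that, for every $x$,
\begin{equation}\label{eq-decode}
\Pr\Big(y(q_{k+1}(x))\ne k^{-1/2}\big(Y_1(x),\dots,Y_k(x)\big)\Big)\le k/m .
\end{equation}

\emph{Geometry.}
Suppose that for every $m$ the conclusion fails for some pair $X=(x,x')$ depending on $m$.
Pass to a subsequence along which the Gram matrices of these pairs converge to $G$.
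Condition on the layers before $\mu$, on the event that the diagonal of $K^{(\mu)}(X,X)$ is at most $R^2+2$.
By Eq.~\eqref{eq-near-linear}, each entry of $K^{(\mu+1)}(X,X)-K^{(\mu)}(X,X)$ has mean $O(1/m)$ and variance $O(1/H_\mu)$, with constants depending only on $R$.
By induction, $K^{(\mu)}(X,X)\to G$ in probability for every $\mu\le k$.

The vector $\bar f_\mu=H_\mu^{-1/2}\sum_if_i^{(\mu)}(X)$ has conditional law $\calN(0,K^{(\mu)}(X,X))$.
So $\bar f_1,\dots,\bar f_k$ converge jointly to IID $\calN(0,G)$ vectors.
Since $\zeta(z)-z$ is odd, each entry of $Y_\mu(X)-\bar f_\mu$ is a normalized sum of conditionally IID centered terms, and its conditional second moment on the same event is $O(1/m^2)$.
Hence the $Y_\mu(X)$ have the same joint limit.
The product of the two coordinates of an $\calN(0,G)$ vector has mean $G_{12}$ and variance at most $2R^4$.
By Eq.~\eqref{eq-decode} and Chebyshev's inequality, the failure probability has limit superior at most $2R^4/(k\delta^2)<\delta$, a contradiction.
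\end{proof}

\begin{lemma}[One function at each scale]\label{lem-scales}
Let $\psi_1,\dots,\psi_J$ be Borel functions with values in a compact interval $I$, and let $\eta>0$.
There is $\Gamma>1$ such that, whenever the pairwise ratios of $\sigma_1,\dots,\sigma_J>0$ lie outside $[1/\Gamma,\Gamma]$, some Borel function $\chi:\RR\to I$ satisfies $\Pr(\chi(\sigma_jZ)\ne\psi_j(Z))\le\eta$ for all $j$.
\end{lemma}

\begin{proof}
Choose $\Gamma$ with $\Pr(\Gamma^{-1/2}\le|Z|\le\Gamma^{1/2})\ge1-\eta$.
The sets $\{z:\Gamma^{-1/2}\le|z|/\sigma_j\le\Gamma^{1/2}\}$ are disjoint.
Put $\chi(z)=\psi_j(z/\sigma_j)$ on the $j$-th set, and let $\chi$ be a constant in $I$ elsewhere.
\end{proof}

We also use the fact that every finite positive semidefinite matrix has the form $(\E[\psi_s(Z)\psi_{s'}(Z)])_{s,s'}$ with bounded functions $\psi_s$.
It suffices to take linear combinations of normalized indicators of disjoint intervals.

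\begin{lemma}[Reading a random kernel from the norm]\label{lem-table}
Let $S\subset(0,\infty)$ be finite, let $\kappa$ be a random positive semidefinite matrix indexed by $S$, and fix $T$ and $\eps>0$.
There are four layers with nonlinearities in $\calA$, the first three of them positive, that map every $T\times T$ kernel matrix with diagonal $(s_1,\dots,s_T)\in S^T$ to a random matrix within $d$-distance $\eps$ of $(\kappa(s_t,s_{t'}))_{t,t'}$.
\end{lemma}

\begin{proof}
At a cost of $\eps/2$ we may assume that $\kappa$ is uniformly distributed on a finite list $\kappa_1,\dots,\kappa_U$.
Choose bounded functions $\psi_{s,u}$ with $\E[\psi_{s,u}(Z)\psi_{s',u}(Z)]=\kappa_u(s,s')$, and a function $\iota$ such that $\iota(Z)$ is uniform on $\{1,\dots,U\}$.
Fix $\eta>0$.
Three successive applications of Lemma~\ref{lem-scales} give positive numbers $\sigma_{s,u}$ with a function $\chi_4$, then positive numbers $\tau_s$ with a positive function $\chi_3$, and then a large $\lambda$ with a positive function $\chi_2$, such that each of the equalities
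\[
\chi_4(\sigma_{s,u}Z)=\psi_{s,u}(Z),\qquad\chi_3(\tau_sZ)=\sigma_{s,\iota(Z)},\qquad\chi_2(e^{\lambda^2s}Z)=\tau_s
\]
fails with probability at most $\eta$.
Put $\chi_1(z)=e^{\lambda z}$.
We use the nonlinearities $\chi_1,\dots,\chi_4$ with widths $\infty,1,1,\infty$, weight variances $1$ and no biases.

The first layer turns the variance $s_t$ into $e^{2\lambda^2s_t}$.
Whatever the correlations, the second layer then produces the kernel matrix $(\tau_{s_t}\tau_{s_{t'}})$ with probability at least $1-T\eta$.
On this event the neuron of the third layer has preactivations $\tau_{s_t}Z$ with a common $Z$.
Except with probability $T\eta$, it produces $(\sigma_{s_t,u}\sigma_{s_{t'},u})$ with $u=\iota(Z)$.
The fourth layer then produces the entries $\E[\chi_4(\sigma_{s_t,u}Z')\chi_4(\sigma_{s_{t'},u}Z')]$, the expectation being over a new standard normal $Z'$.
These are within $4\eta\max_{s,u}\sup|\psi_{s,u}|^2$ of $\kappa_u(s_t,s_{t'})$.
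Taking $\eta$ small finishes the proof.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm-main}]
Clearly (c) implies (a).

Assume (a), so that the finite-dimensional laws of some net of networks converge to those of $F$.
Extend each network to inputs in $\Rinf$ and to countably many outputs.
The extensions satisfy Def.~\ref{def-rotatable}(b), since the inputs enter only through Eq.~\eqref{eq-K1} and the outputs are conditionally IID centered GPs.
Regard their finite-dimensional laws as measures on powers of $[-\infty,\infty]$.
By Tychonoff's theorem, all these laws converge along one subnet.
The law of any output at $x\in\Rinf$ equals that of the first output at $(|x|,0,\dots,0)\in\RR^M$, which converges to a law on $\RR$.
So no mass escapes to infinity.
The limit laws are consistent and invariant, and Kolmogorov's extension theorem provides $\bar F$.
This proves (b).

Assume (b), let $K^*$ be as in Lemma~\ref{lem-kernel}, and fix $T$ and $\eps\in(0,1)$.
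By uniform continuity there is $\delta\le\eps/T^2$ such that $d(K^*(X,X),K^*(Y,Y))\le\eps$ whenever $X$ is a $T$-batch and the Gram matrix of $Y$ is entrywise within $\delta$ of that of $X$.
Apply Lemma~\ref{lem-sketch} with $R=T$ and this $\delta$.
For each $T$-batch $X$, the batch $Y=(y(K(x_t,x_t)))_t$ has the stated property with probability at least $1-\eps$.
Append the layers of Lemma~\ref{lem-table} for $\kappa(s,s')=K^*(y(s),y(s'))$.
Conditioning on the first $k$ layers shows that the resulting generalized network is within $3\eps$ of $K^*$ in $\Delta_T$.

By Lemma~\ref{lem-reduce}, there are therefore finite-width BNNs with nonlinearity $\phi$ whose output kernels satisfy
\begin{equation}\label{eq-kernel-conv}
\Delta_n(K[n],K^*)\le1/n .
\end{equation}
Every batch is part of an $n$-batch for all large $n$, and $\calN(0,A)$ depends continuously on $A$.
This proves (c).
\end{proof}

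\section{Stationary priors need only one bottleneck}\label{app-stationary}

We use the following standard fact.
If a real random variable $\beta$ has a density and $c>0$, then $\Lambda\beta\bmod c$ converges in total variation to the uniform law as $\Lambda\to\infty$.
This is clear for continuous compactly supported densities and follows in general by approximation in $L^1$.

\begin{proof}[Proof of Thm.~\ref{thm-stationary}]
Let $K^*$ be as in Lemma~\ref{lem-kernel}, and fix $T$ and $\eps>0$.
By Lemma~\ref{lem-reduce} it suffices to build a generalized network of widths $(k+1,\infty,\infty)$ whose distance from $K^*$ in $\Delta_T$ is at most an absolute constant times $\eps$.
All estimates below are uniform over $T$-batches $X$.

\emph{Parameters.}
Translating the first point of a batch to the origin shows that the law of $K^*(X,X)$ is a continuous function of the pairwise distances.
Choose $\delta>0$ so that changing these distances by at most $\delta$ changes the law by at most $\eps$.
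Choose $k$ so large that, with probability at least $1-\eps$, the map $x\mapsto Wx/\sqrt k$ changes all distances in $X$ by at most $\delta/2$, where $W$ is a standard normal matrix with $k$ rows.
Take integers $m\ge2/\delta$ and $P\ge2kT^2/\eps$, and let
\[
\mathcal Y=\frac1{m\sqrt k}\{0,1,\dots,mP-1\}^k .
\]
Choose positive semidefinite matrices $\kappa_0,\dots,\kappa_{U-1}$ such that a uniformly chosen one is within $d$-distance $\eps$ of $K^*(\mathcal Y,\mathcal Y)$.

\emph{The bottleneck.}
The first layer has $k+1$ neurons, weight variance $1$ and bias variance $\Lambda^4$, where $\Lambda$ is a large integer.
Its preactivations are $f_i(x)=\Lambda^2\beta_i+w_i\cdot x$, with standard normal $\beta_i$ and $w_i$.
Let $j(z)$ be $\lfloor mz\rfloor$ clipped to a finite range.
We take the range so large, depending on $\Lambda$, that the probability of any clipping on $X$ tends to $0$ as $\Lambda\to\infty$.
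Let $s(x)=(j_0\le\dots\le j_k)$ be the sorted list of the numbers $j(f_i(x))$.
For such a list define
\[
u(s)=\lfloor j_0/(m\Lambda)\rfloor\bmod U,\qquad y(s)=\frac{(j_i\bmod mP)_{i=1}^k}{m\sqrt k}\in\mathcal Y .
\]

Relabel the neurons so that $\beta_0<\dots<\beta_k$.
The $w_i$ remain IID and independent of the $\beta_i$.
With probability tending to $1$ as $\Lambda\to\infty$, we have $f_0(x_t)<\dots<f_k(x_t)$ for all $t$, and
\begin{equation}\label{eq-good}
u(s(x_t))=u^*:=\lfloor\Lambda\beta_0\rfloor\bmod U,\qquad y(s(x_t))=y_t^*:=\frac{(\lfloor mf_i(x_t)\rfloor\bmod mP)_{i=1}^k}{m\sqrt k}.
\end{equation}
The first equality holds because $f_0(x_t)/\Lambda-\Lambda\beta_0\to0$ in probability, while $\Lambda\beta_0\bmod1$ is asymptotically uniform.
The $y_t^*$ are functions of $(\beta_i,w_i)_{i\ge1}$, and given these variables $\beta_0$ has a density.
So $u^*$ is asymptotically uniform and independent of $(y_t^*)_t$, in total variation.

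Each $\Lambda^2\beta_i\bmod P$ is also asymptotically uniform.
Hence the probability that a multiple of $P$ separates $f_i(x_1)$ from $f_i(x_t)$, for some $i\ge1$ and some $t$, is at most $2kT^2/P+o(1)\le\eps+o(1)$.
If this does not happen, $y_t^*-y_{t'}^*$ is within $1/m$ of $W(x_t-x_{t'})/\sqrt k$, where $W$ has rows $w_1,\dots,w_k$.
The distances between the $y_t^*$ are thus within $\delta$ of those between the $x_t$, except with probability $2\eps+o(1)$.
It follows that
\begin{equation}\label{eq-stationary-table}
d\big((\kappa_{u^*}(y_t^*,y_{t'}^*))_{t,t'},\,K^*(X,X)\big)\le4\eps+o(1).
\end{equation}
Fix $\Lambda$ so that the $o(1)$ term here and the failure probability of Eq.~\eqref{eq-good} are at most $\eps$.

\emph{The wide layers.}
There are finitely many possible lists $s$.
Choose bounded functions $\psi_s$ such that $\E[\psi_s(Z)\psi_{s'}(Z)]=\kappa_{u(s)}(y(s),y(s'))$ whenever $u(s)=u(s')$.
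Choose numbers $a_j$ that are linearly independent over $\QQ$.
For large $\lambda$, give the bottleneck the nonlinearity $z\mapsto\lambda^2+a_{j(z)}/\lambda$, and let $h(x)\in\RR^{k+1}$ be its vector of activations.
Choose the next variances so that $K^{(2)}(x,x')=h(x)\cdot h(x')$, and let the remaining ones be $v_w=1$ and $v_b=0$.

The second hidden layer has nonlinearity $e^z$, so $K^{(3)}(x,x')=\exp(|h(x)+h(x')|^2/2)$.
The corresponding correlation is $\exp(-|h(x)-h(x')|^2/2)$, which tends to $1$ uniformly as $\lambda\to\infty$.
The standard deviation at $x$ is $\exp(|h(x)|^2)=\sigma_{s(x)}$, where
\[
\log\sigma_s=(k+1)\lambda^4+2\lambda\sum_ia_{j_i}+\lambda^{-2}\sum_ia_{j_i}^2 .
\]
Distinct lists have distinct sums $\sum_ia_{j_i}$, so the ratios of the $\sigma_s$ tend to $0$ or $\infty$.
For large $\lambda$, Lemma~\ref{lem-scales} thus gives a nonlinearity $\chi$ for the third layer, bounded independently of $\lambda$, with $\chi(\sigma_sZ)=\psi_s(Z)$ outside an event of arbitrarily small probability.
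Moreover, $\psi_s(Z')-\psi_s(Z)\to0$ in $L^2$ when the correlation of the standard normal pair $(Z,Z')$ tends to $1$, as one sees by approximating $\psi_s$ with a continuous function.
So for large $\lambda$ the output kernel is surely within $\eps$ of $\E_Z[\psi_{s(x)}(Z)\psi_{s(x')}(Z)]$ for all $x$ and $x'$.
Together with Eqs.~\eqref{eq-good} and~\eqref{eq-stationary-table}, this gives $\Delta_T(K,K^*)\le7\eps$.
\end{proof}

\section{Every bottleneck layer adds new priors}\label{app-hierarchy}

The core of the proof of Thm.~\ref{thm-hierarchy} is Prop.~\ref{prop-rank}, which bounds the number of independent polynomials that can be read from the diagonal of an output kernel.
Its inductive step needs Lemma~\ref{lem-product} on products and Lemma~\ref{lem-tensor} on high tensor powers.

\subsection{Notation}

Fix $N\ge2$.
Integrals are over the unit sphere of $\RR^N$ with its uniform probability measure, and $\|\cdot\|$ is the associated $L^2$ norm.
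A \emph{field} is a jointly measurable process on the sphere with values in a separable Hilbert space, whose norm we write as $|\cdot|$.
Let $\Pi_p$ be the orthogonal projection onto the polynomials of degree at most $p$.
It has a bounded integral kernel, so it acts on Hilbert-valued functions and is bounded on every $L^r$.
We have
\begin{equation}\label{eq-projection}
\|u-\Pi_pu\|^2=\int|u(x)|^2\,dx-\iint\Pi_p(x,x')\ip{u(x)}{u(x')}\,dx\,dx' .
\end{equation}

We realize the kernels of a network as $K^{(\mu)}(x,x')=\ip{h_\mu(x)}{h_\mu(x')}$ for fields $h_\mu$, starting from $h_1(x)=(\sqrt{v_b},\sqrt{v_w}\,x)$; superscripts on the variances are omitted.
For an orthonormal basis $(e_j)$ and a sequence $\gamma$ of IID standard normal variables, write $\gamma(h)=\sum_j\gamma_j\ip{h}{e_j}$.
A bottleneck draws independent sequences $\gamma^1,\dots,\gamma^H$ and maps $h$ to the vector with entries $\sqrt{v_b}$ and $\sqrt{v_w/H}\,\phi(\gamma^i(h))$.
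A wide layer maps $h$, deterministically and continuously, to the pair consisting of $\sqrt{v_b}$ and the function $\gamma\mapsto\sqrt{v_w}\,\phi(\gamma(h))$ in the $L^2$ space of the law of $\gamma$.
The diagonal of the kernel after a wide layer is a fixed function of the diagonal before it.

\begin{definition}[Local field]
A \emph{local field of level $B$} is an $\RR^k$-valued field $Y(x)=g(K(x,x),\xi)$, where $K$ is the output kernel of a network with at most $B$ bottlenecks, $\xi$ is a random vector independent of that network, and $g$ is a Borel function.
\end{definition}

We consider sequences of fields, in which the network, $g$ and $\xi$ may all vary with $n$, while $k$ is fixed.
We often suppress the index $n$.

\begin{definition}[Asymptotic degree and rank]
A sequence of fields $u$ is \emph{moderate} if $\sup_n\E\int|u(x)|^r\,dx<\infty$ for every $r\geq1$.
It has \emph{asymptotic degree} $p$ if $\E\|u-\Pi_pu\|^2\to0$.
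Let $x_1,x_2,\dots$ be IID uniform points, independent of everything else.
A moderate sequence of $\RR^k$-valued fields $Y$ has \emph{asymptotic rank} at most $r$ if every subsequential limit in distribution of the $k\times\infty$ array $(Y_j(x_t))_{j,t}$ almost surely has rank at most $r$.
\end{definition}

The arrays of moderate sequences are tight.
Passing to joint subsequential limits shows three things.
Asymptotic rank is subadditive; it does not increase under multiplication by a moderate scalar field; and it is unaffected by adding a moderate sequence with $\E\|u\|^2\to0$.

\subsection{Main lemmas}

\begin{lemma}[Products]\label{lem-product}
If $u$ and $u'$ are moderate and have asymptotic degree $p$, then $\ip{u}{u'}$ is moderate and has asymptotic degree $2p$.
\end{lemma}

\begin{proof}
Moderateness follows from H\"older's inequality.
As a function of the point and the randomness together, $u-\Pi_pu$ tends to $0$ in $L^2$ and is bounded in every $L^r$.
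It therefore tends to $0$ in $L^4$, and the same holds for $u'$.
Hence $\ip{u}{u'}-\ip{\Pi_pu}{\Pi_pu'}\to0$ in $L^2$, and the subtracted term is a polynomial of degree at most $2p$.
\end{proof}

The next lemma rests on the linear independence of high tensor powers of non-parallel vectors, a standard fact in the theory of ridge functions \citep{pinkus}.
We need a version that is uniform in the power.

\begin{lemma}[High tensor powers]\label{lem-tensor}
For all $p\ge1$ and $\eps>0$ there is $C=C(N,p,\eps)$ with the following property.
Let $m>2p$, let $c$ be a square-integrable real function on the sphere, and let $v$ be a measurable function whose values are unit vectors of a separable Hilbert space.
Then $u(x)=c(x)v(x)^{\otimes m}$ satisfies
\begin{equation}\label{eq-tensor}
\iint c(x)^2\big(1-|\ip{v(x)}{v(x')}|^m\big)\,dx\,dx'\le\eps\|c\|^2+C\|u-\Pi_pu\|^2 .
\end{equation}
\end{lemma}

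\begin{proof}
The left side is at most $\|c\|^2$.
So if the claim fails, there is a sequence of triples $(m,c,v)$ with $\|c\|=1$ and $\|u-\Pi_pu\|\to0$ for which the left side exceeds $\eps$.
The kernels $\ip{\Pi_pu(x)}{\Pi_pu(x')}$ are bounded in a finite-dimensional space.
Along a subsequence they converge uniformly to $Q(x)\cdot Q(x')$, where $Q$ is a vector-valued polynomial of degree at most $p$ with $\|Q\|=1$.
Along a further subsequence there is a set $\Omega_0$ of full measure on which $Q\ne0$ and $|u-\Pi_pu|\to0$ pointwise.
For $x,x'\in\Omega_0$ we then have $\ip{u(x)}{u(x')}\to Q(x)\cdot Q(x')$.
In particular $c^2\to|Q|^2$ on $\Omega_0$, and in $L^1$ by Scheff\'e's lemma, and
\[
|\ip{v(x)}{v(x')}|^m\to\rho(x,x'):=\frac{|Q(x)\cdot Q(x')|}{|Q(x)|\,|Q(x')|}.
\]
If $\rho=1$ almost everywhere, the left side of Eq.~\eqref{eq-tensor} tends to $0$, a contradiction.
So the polynomial $|Q(x)|^2|Q(x')|^2-(Q(x)\cdot Q(x'))^2$ does not vanish identically on the product of the spheres, and therefore $\rho<1$ almost everywhere.

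Put $\ell=2p+1$.
Choose a uniformly random great circle and IID uniform points $z_0,\dots,z_\ell$ on it.
Each pair of these points has a rotation-invariant law with a uniformly distributed angle, and this law is absolutely continuous with respect to the product measure.
We can therefore fix points $z_0,\dots,z_\ell\in\Omega_0$ on one great circle with $\rho(z_t,z_{t'})<1$ for all $t\ne t'$.
On the circle, $Q$ is a trigonometric polynomial of degree at most $p$, so its values span at most $\ell$ dimensions.
After relabeling, $Q(z_0)=\sum_{t=1}^\ell\alpha_tQ(z_t)$ for some coefficients $\alpha_t$.
Since the inner products converge,
\begin{equation}\label{eq-dependence}
\Big|u(z_0)-\sum_{t=1}^\ell\alpha_tu(z_t)\Big|\to0 .
\end{equation}

Write $v_t=v(z_t)$ and $r=\lfloor m/\ell\rfloor$, so that $r\ge1$ and $2r\ge m/\ell$.
The vector $w_t=v_0^{\otimes r}-\ip{v_0}{v_t}^rv_t^{\otimes r}$ has norm at most $1$ and is orthogonal to $v_t^{\otimes r}$.
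Hence $w=w_1\otimes\dots\otimes w_\ell\otimes v_0^{\otimes(m-r\ell)}$ has norm at most $1$ and is orthogonal to $u(z_1),\dots,u(z_\ell)$.
The norm in Eq.~\eqref{eq-dependence} is thus at least
\[
|\ip{w}{u(z_0)}|=|c(z_0)|\prod_{t=1}^\ell\big(1-\ip{v_0}{v_t}^{2r}\big).
\]
The limit inferior of this is at least $|Q(z_0)|\prod_t(1-\rho(z_0,z_t)^{1/\ell})>0$, again a contradiction.
\end{proof}

\begin{proposition}[Rank bound]\label{prop-rank}
Let $B\ge0$ and $p\ge1$.
A moderate sequence of local fields of level $B$ with asymptotic degree $p$ has asymptotic rank at most $r(B,p)=8^{p(2^B-1)}$.
This bound does not depend on $N$, on $k$ or on the widths.
\end{proposition}

\begin{proof}
We use induction on $B$, for all $p$ and $k$ at once.
If $B=0$, then $K(x,x)$ is constant on the sphere, so all columns of the array are equal and its rank is at most $1$.
Let $B\ge1$ and put $r'=r(B-1,2p)$.
By passing to subsequences we may assume that each network has exactly $B$ bottlenecks.

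\emph{Step 1: taking square roots.}
We claim that if $c=(c_1,\dots,c_k)$ is a moderate sequence of local fields of level $B-1$, and every product $c_ic_j$ has asymptotic degree $2p$, then $c$ has asymptotic rank at most $r'$.

Take a joint subsequential limit of the array $(c_j(x_t))$, the polynomials $\Pi_{2p}(c_ic_j)$ and the points $x_t$.
We obtain an array $(c_{jt})$ and random polynomials $Q_{ij}$, the latter independent of the points, with $c_{it}c_{jt}=Q_{ij}(x_t)$.
The products $c_ic_j$ form a moderate sequence of local fields of level $B-1$.
So the $k^2\times\infty$ array $(c_{it}c_{jt})$ has rank at most $r'$ by induction.
If all $Q_{ii}$ vanish, then $(c_{jt})=0$.
If $Q_{ii}\ne0$ for some $i$, then almost surely $c_{it}\ne0$ for all $t$.
In that case $(c_{jt})_{j,t}$ is obtained from the subarray $(c_{it}c_{jt})_{j,t}$ by rescaling columns.
This proves the claim.

\emph{Step 2: expanding in the last bottleneck.}
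Let $Y$ be the given sequence.
Let $h$ be the field that enters the last bottleneck, and let $H$ be its width.
Put $q(x)=|h(x)|^2$ and $v(x)=h(x)/|h(x)|$, with $v(x)$ a fixed unit vector when $h(x)=0$.
The preactivations of the bottleneck are $\sqrt{q(x)}\,Z(x)$, where $Z(x)=(\gamma^i(v(x)))_{i\le H}$.
Only wide layers follow, so by Eq.~\eqref{eq-Kmu}
\[
Y(x)=g(q(x),\xi,Z(x))
\]
for a Borel function $g$ that is \emph{symmetric} in the $H$ coordinates of its last argument.
Let $\mathcal G$ be the $\sigma$-field generated by $\xi$ and the earlier bottlenecks.
Given $\mathcal G$, the vectors $Z(x)$ and $Z(x')$ are standard normal with coordinatewise correlation $\ip{v(x)}{v(x')}$.

The symmetric square-integrable functions of a standard normal vector in $\RR^H$ have an orthonormal basis $(P_\lambda)$ of symmetrized products of Hermite polynomials.
It is indexed by the integer partitions $\lambda$ with at most $H$ parts, and $P_\lambda$ has degree $|\lambda|$, the sum of the parts.
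We use the parity relation $P_\lambda(-z)=(-1)^{|\lambda|}P_\lambda(z)$, Mehler's formula
\begin{equation}\label{eq-mehler}
\E[P_\lambda(Z(x))P_{\lambda'}(Z(x'))\mid\mathcal G]=\delta_{\lambda\lambda'}\ip{v(x)}{v(x')}^{|\lambda|},
\end{equation}
and the hypercontractive bound $(r-1)^{|\lambda|/2}$ on the Gaussian $L^r$ norm of $P_\lambda$ for $r\ge2$, which is uniform in $H$ \citep[Chs.~4--5]{janson}.
Expand
\[
Y_j(x)=\sum_\lambda c_{j\lambda}(x)P_\lambda(Z(x)),
\]
omitting the terms in which $\lambda$ has more than $H$ parts and setting their coefficients to $0$.
Each $c_{j\lambda}(x)$ is a function of $(q(x),\xi)$, so it is a local field of level $B-1$.
It is moderate because $\sum_\lambda c_{j\lambda}(x)^2=\E[Y_j(x)^2\mid\mathcal G]$.
Put $u_{j\lambda}=c_{j\lambda}v^{\otimes|\lambda|}$.
Equations~\eqref{eq-projection} and~\eqref{eq-mehler} give
\begin{equation}\label{eq-split}
\sum_\lambda\E\|u_{j\lambda}-\Pi_pu_{j\lambda}\|^2=\E\|Y_j-\Pi_pY_j\|^2\to0 .
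\end{equation}
The same identity holds for any subfamily of the terms.
So the sum over any such subfamily has asymptotic degree $p$.

\emph{Step 3: low degrees.}
There are at most $1+\sum_{m=1}^{2p}2^{m-1}=4^p$ partitions with $|\lambda|\le2p$.
Fix one of them.
By Eq.~\eqref{eq-split} and Lemma~\ref{lem-product}, the products $c_{i\lambda}c_{j\lambda}=\ip{u_{i\lambda}}{u_{j\lambda}}$ have asymptotic degree $2p$.
By Step~1, $(c_{j\lambda})_j$ has asymptotic rank at most $r'$.
The scalar field $P_\lambda(Z(x))$ is moderate by hypercontractivity.
So the $\lambda$-term of $Y$ is moderate and has asymptotic rank at most $r'$.

\emph{Step 4: high degrees.}
Let $g^+$ and $g^-$ be the parts of $g$ made of the terms with $|\lambda|>2p$ and with $|\lambda|$ even or odd, respectively.
Put $Y^\pm(x)=g^\pm(q(x),\xi,Z(x))$.
The sum $Y^++Y^-$ is moderate by Step~3.
So is each summand, since $g^\pm$ are the even and odd parts of $g^++g^-$ in the last argument and $-Z(x)$ has the same conditional law as $Z(x)$.
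Both have asymptotic degree $p$ by Step~2.

Draw one more independent uniform point $x_*$ and put $Z_*=Z(x_*)$.
Given $\mathcal G$ and $x_*$, this vector is standard normal, so $(\xi,Z_*)$ is independent of the earlier bottlenecks.
Therefore
\[
a(x)=g^+(q(x),\xi,Z_*),\qquad b(x)=g^-(q(x),\xi,Z_*)
\]
are local fields of level $B-1$.
They are moderate, since at each $x$ they have the laws of $Y^+(x)$ and $Y^-(x)$.
Let $\omega(x)\in\{-1,1\}$ be the sign of $\ip{v(x)}{v(x_*)}$, with $\omega(x)=1$ when this is zero.
By Eq.~\eqref{eq-mehler}, Lemma~\ref{lem-tensor} and Eq.~\eqref{eq-split}, for every $\eps>0$,
\begin{align*}
\E\|Y_j^+-a_j\|^2+\E\|Y_j^--\omega b_j\|^2
&=2\sum_{|\lambda|>2p}\E\iint c_{j\lambda}(x)^2\big(1-|\ip{v(x)}{v(x')}|^{|\lambda|}\big)\,dx\,dx'\\
&\le2\eps\E\|Y_j\|^2+2C\E\|Y_j-\Pi_pY_j\|^2 .
\end{align*}
The left side thus tends to $0$, and so $a$ and $\omega b$ have asymptotic degree $p$.
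By Lemma~\ref{lem-product}, the products $a_ia_j$ and $b_ib_j=(\omega b_i)(\omega b_j)$ have asymptotic degree $2p$.
By Step~1, $a$ and $b$ have asymptotic rank at most $r'$.
Hence so do $Y^+$ and $Y^-$.

Adding up, $Y$ has asymptotic rank at most $(4^p+2)r'\le8^p\,r(B-1,2p)=r(B,p)$.
\end{proof}

\subsection{Proof of the hierarchy theorem}

\begin{proof}[Proof of Thm.~\ref{thm-hierarchy}(a)]
It suffices to prove the statement for a Borel isomorphism $\psi:\RR^k\to[1,2]$.
Indeed, such a $\psi$ is an almost everywhere limit of smooth functions with values in $[1,2]$.
The corresponding laws on $X_0$ converge, and the complement of a weak closure is open.
Suppose then that the outputs of some networks with at most $B$ bottlenecks converge in distribution on $X_0$ to $(Z\psi(Wx))_{x\in X_0}$.

\emph{The diagonal encodes $Wx$.}
The outputs are tight, and hence so are the kernel matrices $K[n](X_0,X_0)$.
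Pass to a subsequence along which these converge in distribution to a matrix $A$.
The mixture of the laws $\calN(0,A)$ is the target law, under which the three coordinates are nonzero and have the same sign.
So almost surely $A$ has positive diagonal and all its correlations equal $1$; that is, $A=\alpha\alpha^\top$ for a positive vector $\alpha$.
Thus $Z\alpha$ and $(Z\psi(Wx))_{x\in X_0}$ have the same law, with $Z$ independent of $\alpha$.
Take logarithms of absolute values.
The characteristic function of $\log|Z|$ is $2^{it/2}\Gamma(\frac{1+it}2)/\sqrt\pi$, which has no zeros and can be cancelled.
We conclude that
\[
\big(\sqrt{K[n](x,x)}\big)_{x\in X_0}\to(\psi(Wx))_{x\in X_0}\quad\text{in distribution.}
\]

For a unit vector $x$, let $\nu$ be the law of $\psi(Wx)$.
Choose bounded continuous functions $\theta_n:\RR\to\RR^k$ within $1/n$ of $\psi^{-1}$ in $L^n(\nu)$.
For each fixed $\theta_n$, the joint moments on $X_0$ of $\theta_n(\sqrt{K(x,x)})$ converge along the sequence of networks.
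After passing to a sufficiently sparse subsequence of the networks, the local fields $Y[n](x)=\theta_n(\sqrt{K[n](x,x)})$ therefore satisfy
\begin{equation}\label{eq-moments}
\E|Y(x)|^s\to\E|Wx|^s\quad(s\in\NN),\qquad\E[Y_j(x)Y_j(x')]\to x\cdot x'\qquad\text{for }x,x'\in X_0 .
\end{equation}

\emph{The encoded field is linear in every dimension.}
The fields $Y$ are defined on the unit sphere of every $\RR^N$.
Their one-point laws do not depend on the point, so they are moderate.
The function $\E[Y_j(x)Y_j(x')]$ is a kernel in every dimension, depends only on $x\cdot x'$, and is continuous by Lemma~\ref{lem-layer}(a).
By Schoenberg's theorem it equals $R(x\cdot x')$ for a series $R(t)=\sum_ma_mt^m$ as in Eq.~\eqref{eq-schoenberg}, which depends on $n$ and $j$.
By Eq.~\eqref{eq-moments}, $R(t)\to t$ for $t=1,-1,\frac12$.
From $R(1)+R(-1)\to0$ we get $a_0\to0$.
From
\[
\tfrac12R(1)-R(\tfrac12)=\sum_ma_m\big(\tfrac12-2^{-m}\big)\to0
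\]
we then get $\sum_{m\ge2}a_m\to0$.
Hence $R(t)\to t$ uniformly on $[-1,1]$.

Now take $N=k$.
Let $x\mapsto V[n]x$ be the projection of $Y[n]$ onto the linear functions on the sphere.
This projection has integral kernel $N\,x\cdot x'$, so
\[
\E\int|Y_j(x)-(V[n]x)_j|^2\,dx=R(1)-N\iint(x\cdot x')R(x\cdot x')\,dx\,dx'\to0 .
\]
In particular $Y$ has asymptotic degree $1$.

\emph{The contradiction.}
The matrices $V[n]$ have bounded moments of all orders.
Let $V$ be a subsequential limit in distribution.
The points $x_1,x_2,\dots$ almost surely span $\RR^N$, so Prop.~\ref{prop-rank} shows that $V$ almost surely has rank at most $r=8^{2^B-1}=k/8$.
Let $x$ be an independent uniform point.
By Eq.~\eqref{eq-moments} and uniform integrability, $\E|Vx|^2=k$ and $\E|Vx|^4=k(k+2)$.
Put $S=V^\top V$, so that $\tr(S^2)\ge(\tr S)^2/r$.
The moments of a uniform point on the sphere give $\E\tr S=Nk$ and
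\[
k(k+2)=\frac{\E[(\tr S)^2+2\tr(S^2)]}{N(N+2)}\ge\Big(1+\frac2r\Big)\frac{N^2k^2}{N(N+2)} .
\]
With $N=k=8r$ this reads $(1+\frac1{4r})^2\ge1+\frac2r$, which is false for $r\ge1$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm-hierarchy}(b) and (c)]
Let $\calK_B$ be the weak closure of the laws of $K(X_0,X_0)$ over networks with at most $B$ bottlenecks.
Suppose that $\calK_{B+1}=\calK_B$.
A network with $B+2$ bottlenecks consists of a network with $B+1$ bottlenecks followed by a block of layers containing one bottleneck.
The kernel law of the first part is a limit of kernel laws with at most $B$ bottlenecks, and the block acts continuously on laws by Lemma~\ref{lem-layer}(a).
Hence $\calK_{B+2}=\calK_{B+1}$.
By induction, the closed set $\calK_B$ contains the kernel law of every network.
By Eq.~\eqref{eq-kernel-conv} it then contains the kernel law of the rotatable process in Eq.~\eqref{eq-target}, which contradicts (a).
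So some network with $B+1$ bottlenecks has a kernel law outside $\calK_B$.

The same argument applies with hidden layers counted in place of bottlenecks, since a network with $D$ hidden layers has at most $D$ bottlenecks.
By Lemma~\ref{lem-layer}(a), the resulting network with $D+1$ hidden layers can be taken to have finite widths.

It remains to pass from kernels to outputs.
If $L\ge3$, then for all $a_1,a_2,a_3\in\RR^3$,
\[
\E\exp\Big(i\sum_{l=1}^3a_l\cdot F_l(X_0)\Big)=\E\exp\Big(-\tfrac12\tr\Big(K(X_0,X_0)\sum_{l=1}^3a_la_l^\top\Big)\Big).
\]
Every positive semidefinite $3\times3$ matrix has the form $\sum_la_la_l^\top$.
So the output law determines the Laplace transform of the kernel matrix, and hence its law.
Tightness of the outputs implies tightness of the kernel matrices, so convergence of the output laws would force convergence of the kernel laws.
\end{proof}

\begin{thebibliography}{99}\small

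\bibitem[Agrawal et~al.(2020)]{agrawal}
D.~Agrawal, T.~Papamarkou, and J.~Hinkle.
Wide neural networks with bottlenecks are deep Gaussian processes.
\emph{Journal of Machine Learning Research}, 21, 2020. arXiv:2001.00921.

\bibitem[Aitchison(2020)]{aitchison}
L.~Aitchison.
Why bigger is not always better: on finite and infinite neural networks.
In \emph{ICML}, 2020.

\bibitem[Aitchison et~al.(2021)]{dkp}
L.~Aitchison, A.~Yang, and S.~W. Ober.
Deep kernel processes.
In \emph{ICML}, 2021.

\bibitem[Bietti and Bach(2021)]{bietti}
A.~Bietti and F.~Bach.
Deep equals shallow for ReLU networks in kernel regimes.
In \emph{ICLR}, 2021.

\bibitem[Cutajar et~al.(2017)]{cutajar}
K.~Cutajar, E.~V. Bonilla, P.~Michiardi, and M.~Filippone.
Random feature expansions for deep Gaussian processes.
In \emph{ICML}, 2017.

\bibitem[Damianou and Lawrence(2013)]{damianou}
A.~Damianou and N.~D. Lawrence.
Deep Gaussian processes.
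In \emph{AISTATS}, 2013.

\bibitem[Daniely et~al.(2016)]{daniely}
A.~Daniely, R.~Frostig, and Y.~Singer.
Toward deeper understanding of neural networks: the power of initialization and a dual view on expressivity.
In \emph{NeurIPS}, 2016.

\bibitem[Eldan and Shamir(2016)]{eldan}
R.~Eldan and O.~Shamir.
The power of depth for feedforward neural networks.
In \emph{COLT}, 2016.

\bibitem[Fortuin(2022)]{fortuin}
V.~Fortuin.
Priors in Bayesian deep learning: a review.
\emph{International Statistical Review}, 90, 2022. arXiv:2105.06868.

\bibitem[Janson(1997)]{janson}
S.~Janson.
\emph{Gaussian Hilbert Spaces}.
Cambridge University Press, 1997.

\bibitem[Johnson and Lindenstrauss(1984)]{jl}
W.~B. Johnson and J.~Lindenstrauss.
Extensions of Lipschitz mappings into a Hilbert space.
\emph{Contemporary Mathematics}, 26:189--206, 1984.

\bibitem[Kallenberg(2005)]{kallenberg}
O.~Kallenberg.
\emph{Probabilistic Symmetries and Invariance Principles}.
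Springer, 2005.

\bibitem[Kozdoba and Mannor(2026)]{kozdoba}
M.~Kozdoba and S.~Mannor.
How deep are deep GPs, really? A sharp threshold and a non-Gaussian limit for compositional GPs.
arXiv:2606.08218, 2026.

\bibitem[Lee et~al.(2023)]{leeayed}
H.~Lee, F.~Ayed, P.~Jung, J.~Lee, H.~Yang, and F.~Caron.
Deep neural networks with dependent weights: Gaussian process mixture limit, heavy tails, sparsity and compressibility.
\emph{Journal of Machine Learning Research}, 24, 2023.

\bibitem[Lee et~al.(2018)]{lee}
J.~Lee, Y.~Bahri, R.~Novak, S.~S. Schoenholz, J.~Pennington, and J.~Sohl-Dickstein.
Deep neural networks as Gaussian processes.
In \emph{ICLR}, 2018.

\bibitem[Leshno et~al.(1993)]{leshno}
M.~Leshno, V.~Ya. Lin, A.~Pinkus, and S.~Schocken.
Multilayer feedforward networks with a nonpolynomial activation function can approximate any function.
\emph{Neural Networks}, 6:861--867, 1993.

\bibitem[Maiorov and Pinkus(1999)]{maiorov}
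V.~Maiorov and A.~Pinkus.
Lower bounds for approximation by MLP neural networks.
\emph{Neurocomputing}, 25:81--91, 1999.

\bibitem[Matthews et~al.(2018)]{matthews}
A.~G. de~G. Matthews, J.~Hron, M.~Rowland, R.~E. Turner, and Z.~Ghahramani.
Gaussian process behaviour in wide deep neural networks.
In \emph{ICLR}, 2018.

\bibitem[Neal(1996)]{neal}
R.~M. Neal.
\emph{Bayesian Learning for Neural Networks}.
Springer, 1996.

\bibitem[Nica and Ortmann(2026)]{nica}
M.~Nica and J.~Ortmann.
Para-Gaussian approximations of random deep neural networks.
arXiv:2610.37388, 2026.

\bibitem[Pinkus(2015)]{pinkus}
A.~Pinkus.
\emph{Ridge Functions}.
Cambridge University Press, 2015.

\bibitem[Pleiss and Cunningham(2021)]{pleiss}
G.~Pleiss and J.~P. Cunningham.
The limitations of large width in neural networks: a deep Gaussian process perspective.
In \emph{NeurIPS}, 2021. arXiv:2106.06529.

\bibitem[Schoenberg(1942)]{schoenberg}
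I.~J. Schoenberg.
Positive definite functions on spheres.
\emph{Duke Mathematical Journal}, 9:96--108, 1942.

\bibitem[Sendera et~al.(2025)]{sendera}
M.~Sendera, A.~Sorkhei, and T.~Ku\'smierczyk.
Revisiting the equivalence of Bayesian neural networks and Gaussian processes: on the importance of learning activations.
In \emph{UAI}, 2025.

\bibitem[Simon et~al.(2022)]{simon}
J.~B. Simon, S.~Anand, and M.~R. DeWeese.
Reverse engineering the neural tangent kernel.
In \emph{ICML}, 2022.

\bibitem[Telgarsky(2016)]{telgarsky}
M.~Telgarsky.
Benefits of depth in neural networks.
In \emph{COLT}, 2016.

\bibitem[Tran et~al.(2022)]{tran}
B.-H. Tran, S.~Rossi, D.~Milios, and M.~Filippone.
All you need is a good functional prior for Bayesian deep learning.
\emph{Journal of Machine Learning Research}, 23, 2022.

\bibitem[Zaheer et~al.(2017)]{zaheer}
M.~Zaheer, S.~Kottur, S.~Ravanbakhsh, B.~P\'oczos, R.~Salakhutdinov, and A.~J. Smola.
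Deep sets.
In \emph{NeurIPS}, 2017.

\end{thebibliography}

\end{document}
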